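# The Complexity of Satisfiability for Substitution-Invariant Short Circuit Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

In Short Circuit Logic, formulas are evaluated from left to right and atoms may have side-effects. Satisfiability is easy when the side-effects are unrestricted, and NP-complete when they are absent. Between these extremes lie many other logics, of which a few have been analysed one at a time.

This paper considers all logics given by *laws*: equations that must hold under every substitution of formulas for atoms. Satisfiability is taken over the valuation algebras that obey the laws. It is proven that a consistent set of laws has NP-hard satisfiability and coNP-hard equivalence as soon as one of its laws fails in free short-circuit logic. Conversely, every NP-hard problem is polynomial-time Turing equivalent to satisfiability for some infinite set of laws. Together, these results determine exactly which polynomial-time Turing degrees occur. Finally, a single law is given for which satisfiability is undecidable. Axiom schemes that apply only to atoms, such as repetition-proofness, are not laws in this sense.

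# 1. Introduction

Suppose that an optimiser encounters the following code.

```
if ( ready() && !ready() && ready() && !ready() )
{
  report()
}
```

If nothing is known about `ready()`, the call to `report()` has to stay, since each evaluation might change the result of the next. Now suppose the optimiser is told that no condition in this program ever oscillates in this way. This is much weaker than forbidding side-effects. It holds, for instance, when truth values can change at only one moment of an execution.

The body of `ready()` may itself be a compound condition. An assumption about all conditions should therefore remain true when an atom is replaced by a formula. We call an equation with this property a *law*. The more laws an optimiser may assume, the more formulas become unsatisfiable, and the more code can be removed.

Free short-circuit logic, FSCL, assumes nothing about side-effects [4]. The memorizing and static logics MSCL and SSCL are obtained from it by adding laws, and so is two-valued conditional logic [3]. Bergstra and Ponse [1] showed that satisfiability takes polynomial time in the free case and is NP-complete in the memorizing and static cases. They also showed that it takes polynomial time for the repetition-proof and contractive logics RPSCL and CSCL, whose additional axioms refer specifically to atoms.

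In 't Veld [9] characterised satisfiability by means of valuation paths. He found that FSCL, RPSCL, CSCL, MSCL and SSCL give only three notions of satisfiability, and asked how the type of side-effect changes satisfiability. For arbitrary laws, this leads to three questions:

- *Can a new law be added to FSCL without changing which formulas are satisfiable?*
- *Can a new law be added while keeping satisfiability tractable?*
- *Which complexities can satisfiability have?*

Call a law *proper* if it does not hold in FSCL, and call a set $E$ of laws *consistent* if some valuation algebra obeys it. Write $\mathbf{SAT}_E$ and $\mathbf{EQ}_E$ for satisfiability and equivalence over all valuation algebras that obey $E$. The set of atoms is countably infinite.

**Main Theorem.**

a. *Let $E$ be a consistent set of laws. If $E$ contains no proper law, then $\mathbf{SAT}_E$ and $\mathbf{EQ}_E$ are in P. Otherwise $\mathbf{SAT}_E$ is NP-hard and $\mathbf{EQ}_E$ is coNP-hard.*

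b. *For every NP-hard set $B$ there is a consistent, infinite set of laws $E$ such that $\mathbf{SAT}_E$ and $B$ are polynomial-time Turing equivalent.*

c. *There is a single law $e$ for which $\mathbf{SAT}_{\{e\}}$ is undecidable.*

Part a places no condition on the form of the law. It applies even to a law that only says that side-effects commute. Its proof shows that a sufficiently varied run of a program can be used to imitate a counterexample to any given proper law.

The closest predecessor of part b is Vyalyi's theorem [10] that regular realizability problems, which ask whether an automaton accepts some word of a fixed language, can have any complexity. We borrow his idea of writing a message twice and then cutting and pasting. The additional difficulty here is that our language of paths has to respect all substitutions.

Chapter 2 fixes the definitions. Chapter 3 shows how a proper law limits side-effects, and Chapter 4 derives part a from this. Parts b and c are proven in Chapters 5 and 6. Chapter 7 returns to the three questions.

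# 2. Preliminaries

## 2.1 Formulas and Trees

Fix a countably infinite set $\mathcal A$ of atoms. Formulas are given by
$$x ::= \mathrm T \mid a \mid \neg x \mid x\wedge x \qquad (a\in\mathcal A),$$
with the abbreviations $\mathrm F=\neg \mathrm T$ and $x\vee y=\neg(\neg x\wedge\neg y)$. The symbols $\wedge$ and $\vee$ always denote the left-sequential short-circuit connectives. An empty conjunction is $\mathrm T$. We write $|x|$ for the number of occurrences of atoms in $x$.

A tree is a leaf $\mathrm T$ or $\mathrm F$, or has the form $X\trianglelefteq a\trianglerighteq Y$. The *evaluation tree* of a formula is defined by replacing leaves:
$$\begin{aligned}
\mathrm{se}(\mathrm T)&=\mathrm T, & \mathrm{se}(\neg x)&=\mathrm{se}(x)[\mathrm T\mapsto\mathrm F,\ \mathrm F\mapsto \mathrm T],\\
\mathrm{se}(a)&=\mathrm T\trianglelefteq a\trianglerighteq\mathrm F, & \mathrm{se}(x\wedge y)&=\mathrm{se}(x)[\mathrm T\mapsto \mathrm{se}(y)].
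\end{aligned}$$
FSCL identifies two formulas exactly when their evaluation trees are equal [4, 8].

**Proposition 2.1.** *The tree $\mathrm{se}(x)$ is the unfolding of an acyclic graph with at most $|x|$ inner nodes, which can be computed in polynomial time. In particular, it has depth at most $|x|$, and at most $|x|$ different subtrees that are not leaves.*

*Proof.* By induction. For $\neg x$, swap the two leaves. For $x\wedge y$, replace the leaf $\mathrm T$ of the graph of $x$ by the root of the graph of $y$. ∎

## 2.2 Valuation Algebras and Paths

We use the semantics of [9]. A *valuation algebra* is a non-empty set $V$ of valuations, with a truth value $a/H$ and a valuation $a\bullet H$ for each atom $a$ and each $H\in V$. These operations extend to formulas as follows:

- $\mathrm T/H=\mathrm T$ and $\mathrm T\bullet H=H$.
- $(\neg x)/H=\neg(x/H)$ and $(\neg x)\bullet H=x\bullet H$.
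- If $x/H=\mathrm T$, then $(x\wedge y)/H=y/(x\bullet H)$ and $(x\wedge y)\bullet H=y\bullet(x\bullet H)$.
- If $x/H=\mathrm F$, then $(x\wedge y)/H=\mathrm F$ and $(x\wedge y)\bullet H=x\bullet H$.

We write $x\equiv_V y$ if $x/H=y/H$ and $x\bullet H=y\bullet H$ for all $H\in V$. This relation is a congruence. An algebra with one valuation is *trivial*, and evaluates formulas as in propositional logic.

A *step* is a pair $(a,b)$ of an atom and a truth value. Its *literal* is $a$ if $b=\mathrm T$, and $\neg a$ otherwise. A *path* is a finite word of steps. The empty path is $\epsilon$, and a *factor* of a path is a contiguous part of it.

A *branch* of a tree is a path that leads from the root to a leaf, where $(a,\mathrm T)$ goes left and $(a,\mathrm F)$ goes right at a node labelled $a$. That leaf is the *result* of the branch. A *true branch* of $x$ is a branch of $\mathrm{se}(x)$ with result $\mathrm T$.

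**Definition 2.2.** Two paths *clash* if, for some path $R$ and atom $a$, one begins with $R(a,\mathrm T)$ and the other with $R(a,\mathrm F)$.

Any two different branches of one tree clash. Clashing paths are non-empty and begin with the same atom.

**Definition 2.3.** A path $(a_1,b_1)\cdots(a_n,b_n)$ is a *trace* from $H_0$ to $H_n$ if $b_i=a_i/H_{i-1}$ for all $i$, where $H_i=a_i\bullet H_{i-1}$.

The following is a direct induction on $x$; compare [9, Section 4.2].

**Proposition 2.4.** *Exactly one trace from $H$ is a branch of $\mathrm{se}(x)$. This trace, denoted $x\diamond H$, has result $x/H$ and ends in $x\bullet H$.*

Two kinds of formula will be used throughout. For a path $P$, let $[P]$ be the conjunction of the literals of its steps. Its only true branch is $P$. For a word of atoms, let
$$\mathrm{do}(a_1\cdots a_n)=(a_1\vee\mathrm T)\wedge\dots\wedge(a_n\vee\mathrm T).$$
This formula evaluates $a_1,\dots,a_n$ in order and is always true.

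## 2.3 Laws

A *substitution* $\sigma$ assigns a formula to each atom, and is applied to formulas in the usual way.

**Definition 2.5.** A *law* is an equation $x=y$ between formulas. Its *size* is $|x|+|y|$, and it is *proper* if $\mathrm{se}(x)\ne\mathrm{se}(y)$. An algebra $V$ *obeys* it if $\sigma(x)\equiv_V\sigma(y)$ for every substitution $\sigma$. A *model* of a set $E$ of laws is an algebra that obeys all of them, and $E$ is *consistent* if it has a model.

**Definition 2.6.** For a collection $K$ of algebras, $\mathbf{SAT}_K(x)$ means that $x/H=\mathrm T$ for some $V$ in $K$ and some $H\in V$. We write $\mathbf{SAT}_E$ when $K$ consists of the models of $E$, and $\mathbf{SAT}_{\mathbf{fr}}$ when it consists of all algebras. Further, $\mathbf{EQ}_E(x,y)$ means that $x\equiv_V y$ in every model $V$ of $E$.

*Remark.* These are semantic notions. Derivability from additional axioms need not coincide with validity in their models (compare [2, Section 3]), and we make no claims about derivability.

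For an algebra $V$ and a substitution $\sigma$, let $V^\sigma$ be the algebra with the same valuations in which each atom $a$ acts as $\sigma(a)$ does in $V$. By induction, each formula $x$ acts in $V^\sigma$ as $\sigma(x)$ does in $V$. Since substitutions compose, $V^\sigma$ obeys every law that $V$ obeys.

**Proposition 2.7.**

a. *A law that is not proper is obeyed by every algebra.*

b. *If $E$ is consistent, then every trivial algebra is a model of $E$.*

*Proof.* For (a), apply Proposition 2.4 in $V^\sigma$. For (b), take a model of $E$ and substitute constants for all atoms. This shows that the two sides of each law are propositionally equivalent. The same then holds for every substitution instance, which is all that a trivial algebra requires. ∎

# 3. Laws and Side-Effects

To say something about every proper law at once, we need a quantity that all of them restrict. We obtain one by evaluating the same atoms over and over and counting how many different replies we receive.

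**Definition 3.1.** Let $w$ be a non-empty word of atoms and let $G_0\in V$. Put $G_{i+1}=\mathrm{do}(w)\bullet G_i$. The trace $\mathrm{do}(w)\diamond G_i$ is the *outcome of round $i$*. The *diversity* $\mathrm{div}(V)$ is the supremum, over all $w$ and $G_0$, of the number of different outcomes.

## 3.1 Steering Along a Run

If many rounds have different outcomes, a formula can find out in which round it was started. It can then move on to a later round of our choosing. Some care is needed, because not every tree is the evaluation tree of a formula. We therefore first select rounds that can be told apart by a simple list of tests, using the halving argument familiar from Ramsey's theorem.

**Lemma 3.2.** *Suppose $\mathrm{div}(V)\ge 2^k$. Then there are distinct valuations $H_1,\dots,H_k$ with the following property. Let $J\subseteq\{1,\dots,k\}$, and for each $j\in J$ let a truth value $\beta(j)$ and an index $\delta(j)$ with $j<\delta(j)\le k$ be given. Then there is a formula $t$ such that*
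$$t/H_j=\beta(j)\quad\text{and}\quad t\bullet H_j=H_{\delta(j)}\qquad\text{for all } j\in J.$$

*Proof.* Choose $w=a_1\cdots a_\ell$ and $G_0$ that give a set $S_0$ of $2^k$ different outcomes. For $r=1,\dots,k$, let $e_r$ be the first position at which the members of $S_{r-1}$ do not all agree. Split $S_{r-1}$ according to the truth value at that position. Let $S_r$ be a largest part, and pick $O_r$ from the other part. This is possible because $|S_{r-1}|\ge 2^{k-r+1}\ge 2$.

We have $e_1<\dots<e_k$. Fix $O\in S_k$. Then $O_r$ first differs from $O$ at position $e_r$.

Choose one round for each of the outcomes $O_1,\dots,O_k$, and list these rounds in order as $i_1<\dots<i_k$. Put $H_j=G_{i_j}$, and let $e(j)$ be the position at which the outcome of round $i_j$ first differs from $O$. The numbers $e(j)$ are distinct, and hence so are the valuations $H_j$.

For $j\in J$, let $w_j$ be the word $w^{\,i_{\delta(j)}-i_j}$ without its first $e(j)$ letters. Let $\lambda_e$ be the literal of the $e$-th step of $O$. Put $t_{\ell+1}=\mathrm T$ and, for $e=\ell,\dots,1$,
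$$t_e=\begin{cases}
(\neg\lambda_e\wedge \mathrm{do}(w_j))\vee t_{e+1} & \text{if } e=e(j),\ j\in J,\ \beta(j)=\mathrm T,\\
(\lambda_e\vee\neg \mathrm{do}(w_j))\wedge t_{e+1} & \text{if } e=e(j),\ j\in J,\ \beta(j)=\mathrm F,\\
\lambda_e\wedge t_{e+1} & \text{otherwise.}
\end{cases}$$
In all three cases $t_e$ first evaluates $\lambda_e$, and continues as $t_{e+1}$ if $\lambda_e$ is true. In the first two cases, if $\lambda_e$ is false, it evaluates the atoms of $w_j$ and stops with the value $\beta(j)$.

Take $t=t_1$ and $j\in J$. Starting from $H_j$, the literals before position $e(j)$ are true and $\lambda_{e(j)}$ is false. So $t$ evaluates exactly the word $w^{\,i_{\delta(j)}-i_j}$, ends in $H_{\delta(j)}$, and returns $\beta(j)$. ∎

## 3.2 Bounding the Diversity

A proper law can be refuted by a small algebra without ever returning to an earlier valuation. Lemma 3.2 lets us reproduce such a refutation inside $V$.

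**Theorem 3.3.** *If $V$ obeys a proper law of size $s$, then $\mathrm{div}(V)<2^{s+1}$.*

*Proof.* We first claim that two different trees have branches $P$ and $Q$, respectively, that do not clash, and such that $P\ne Q$ or their results differ. If both roots carry the same atom, then the left subtrees or the right subtrees differ. Apply induction to that pair and prefix the corresponding step. Otherwise, take any two branches. One of them is empty or their first atoms differ, so they do not clash. They are equal only if both trees are leaves, and then the results differ. This proves the claim.

Let the law be $x=y$, and take such branches $P$ of $\mathrm{se}(x)$ and $Q$ of $\mathrm{se}(y)$. List the different prefixes of $P$ and $Q$ in order of non-decreasing length as $R_1=\epsilon,R_2,\dots,R_k$. By Proposition 2.1, $k\le s+1$. Suppose that $\mathrm{div}(V)\ge 2^{s+1}$, and take $H_1,\dots,H_k$ from Lemma 3.2.

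Fix an atom $a$. Whenever $R_j(a,b)=R_{j'}$, put $j$ in $J$ and set $\beta(j)=b$ and $\delta(j)=j'$. This is unambiguous because $P$ and $Q$ do not clash, and we have $j'>j$. Let $\sigma(a)$ be the formula that the lemma provides.

In $V^\sigma$, each $R_j$ is now a trace from $H_1$ to $H_j$. By Proposition 2.4, $x\diamond H_1=P$ and $y\diamond H_1=Q$ in $V^\sigma$. If $P\ne Q$, the two formulas end in different valuations. If $P=Q$, they have different truth values. In both cases $\sigma(x)\not\equiv_V\sigma(y)$, a contradiction. ∎

It follows that every proper law implies a law in one atom, of a standard shape. Fix an atom $a$, and let $U_k$ be the concatenation, in some fixed order, of all $2^k$ paths of length $k$ over $a$.

**Corollary 3.4.** *An algebra that obeys a proper law of size $s$ also obeys the law $[U_{s+1}]=[U_{s+1}]\wedge\mathrm F$. Consequently, $\mathbf{SAT}_E=\mathbf{SAT}_{\mathbf{fr}}$ if and only if $E$ contains no proper law.*

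*Proof.* For any $x$, we have $x\equiv_V x\wedge \mathrm F$ exactly when $x$ is false at every valuation of $V$. If $\sigma([U_{s+1}])$ were true somewhere in $V$, then $U_{s+1}$ would be a trace in $V^\sigma$. The word $a^{s+1}$ would then give $\mathrm{div}(V^\sigma)\ge2^{s+1}$, contrary to Theorem 3.3.

The formula $[U_{s+1}]$ is satisfiable over all algebras, since every path is a trace in some algebra. Together with Proposition 2.7a, this gives the second statement. ∎

# 4. Hardness

## 4.1 The Reduction

Bounded diversity does not force an atom to keep its value, so a propositional formula cannot simply be read as a short-circuit formula. Repeating the formula helps when each atom can flip at most once [1], but here an atom may flip arbitrarily often.

Instead, we test the clauses according to many different schedules, all of which evaluate the same word of atoms. If the clauses are unsatisfiable, one outcome will pass only a small fraction of the schedules. We obtain the schedules from two-point sampling [6].

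**Lemma 4.1.** *Let $\varphi$ be a propositional formula in conjunctive normal form with $m\ge2$ non-empty clauses, counted with repetition, none of which contains both an atom and its negation. In polynomial time one can construct a formula $x_\varphi$ such that:*

a. *if $\varphi$ is satisfiable, then $x_\varphi$ is true in a trivial algebra;*

b. *if $\varphi$ is unsatisfiable and $x_\varphi$ is true at some valuation of $V$, then $\mathrm{div}(V)\ge m$.*

*Proof.* Let $a_1,\dots,a_n$ be the atoms of $\varphi$. For a clause $C$, put $r_{n+1}=\mathrm F$ and
$$r_i=\begin{cases}(\lambda\wedge\mathrm{do}(a_{i+1}\cdots a_n))\vee r_{i+1}&\text{if $C$ contains a literal $\lambda\in\{a_i,\neg a_i\}$},\\ \mathrm{do}(a_i)\wedge r_{i+1}&\text{otherwise.}\end{cases}$$
Let $\mathrm{test}(C)=r_1$. This formula always evaluates exactly the word $a_1\cdots a_n$, and it is true if and only if the values it reads satisfy $C$.

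Take a prime $q$ with $m^2\le q\le 2m^2$. List the clauses as $(C_i)_{i\in\mathbb Z_q}$, so that each of the $m$ clauses appears at least $m$ times. Define
$$y_{\alpha,\beta}=\bigwedge_{z\in\mathbb Z_q}\mathrm{test}(C_{\alpha+\beta z}),\qquad x_\varphi=\bigwedge_{(\alpha,\beta)\in\mathbb Z_q^2}y_{\alpha,\beta},$$
with the conjunctions taken in a fixed order. The length of $x_\varphi$ is $O(q^3n^2)$ symbols, and (a) is immediate.

For (b), suppose $x_\varphi/G_0=\mathrm T$. Then all $q^2$ formulas $y_{\alpha,\beta}$ are evaluated, one after another, and all are true. Each of them evaluates the word $w=(a_1\cdots a_n)^q$. Their traces are therefore the outcomes of the first $q^2$ rounds for $w$ and $G_0$.

Fix one outcome $O$. It consists of $q$ consecutive assignments $(s_z)_{z\in\mathbb Z_q}$ to $a_1,\dots,a_n$. Let $I_z$ be the set of indices $i$ such that $s_z$ falsifies $C_i$. As $\varphi$ is unsatisfiable, $|I_z|\ge m$.

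Choose $(\alpha,\beta)$ uniformly at random, and let $X$ be the number of $z$ with $\alpha+\beta z\in I_z$. Then $O$ is a true branch of $y_{\alpha,\beta}$ exactly when $X=0$. The variables $\alpha+\beta z$ are uniform and pairwise independent. So $X$ has mean $\mu\ge m$ and variance at most $\mu$, and Chebyshev's inequality gives
$$\Pr[X=0]\le 1/\mu\le 1/m.$$
One outcome is thus a true branch of at most $q^2/m$ of the formulas $y_{\alpha,\beta}$. Hence at least $m$ different outcomes occur. ∎

## 4.2 The Dichotomy

The reduction does not mention any law. As a result, the algebras under consideration do not even have to obey the same one.

**Theorem 4.2.** *Let $s$ be fixed. Let $K$ be a collection of algebras that contains the trivial ones, and in which every member obeys some proper law of size at most $s$. Then $\mathbf{SAT}_K$ is NP-hard under polynomial-time many-one reductions.*

*Proof.* Satisfiability of formulas $\varphi$ as in Lemma 4.1 is NP-hard. Given $\varphi$, repeat clauses until $m\ge 2^{s+1}$. If $\varphi$ is satisfiable, then $\mathbf{SAT}_K(x_\varphi)$ by Lemma 4.1a. If it is not, then every algebra that satisfies $x_\varphi$ has diversity at least $2^{s+1}$, and lies outside $K$ by Theorem 3.3. ∎

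**Corollary 4.3 (Main Theorem, part a).** *Let $E$ be consistent. If $E$ contains no proper law, then $\mathbf{SAT}_E$ and $\mathbf{EQ}_E$ are in P. Otherwise they are NP-hard and coNP-hard, respectively.*

*Proof.* In the first case every algebra is a model. Then $x$ is satisfiable exactly when $\mathrm{se}(x)$ has a leaf $\mathrm T$ [9], and $x$ and $y$ are equivalent exactly when $\mathrm{se}(x)=\mathrm{se}(y)$ [1, 4]. Both conditions can be checked bottom-up on the graphs of Proposition 2.1.

In the second case, Proposition 2.7b allows us to apply Theorem 4.2. Finally, $\mathbf{EQ}_E(x,x\wedge\mathrm F)$ holds exactly when $\mathbf{SAT}_E(x)$ fails. ∎

# 5. Realising Every NP-Hard Degree

We now show that Corollary 4.3 is the only restriction on the polynomial-time Turing degree of $\mathbf{SAT}_E$. Following [9], we describe satisfiability by a set of permitted paths. The first task is to recognise sets of paths that can be enforced by laws.

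## 5.1 Images of Paths

**Definition 5.1.** An *image* of a path $P=p_1\cdots p_n$ is a path $Q_1\cdots Q_n$, divided into possibly empty *pieces* $Q_i$, with the following property. Whenever the steps $p_i$ and $p_j$ have the same atom, either $Q_i$ and $Q_j$ clash, or $Q_i=Q_j$ and $p_i=p_j$. We write $P\preceq Q$ if some factor of $Q$ is an image of $P$.

**Proposition 5.2.**

a. *Every factor $P$ of $Q$ satisfies $P\preceq Q$, and $\preceq$ is transitive.*

b. *If $PP'\preceq R$, then $R=QQ'$ with $P\preceq Q$ and $P'\preceq Q'$.*

c. *If $\sigma([P])/H=\mathrm T$, then $\sigma([P])\diamond H$ is an image of $P$. The piece of a step $(a,b)$ is a branch of $\mathrm{se}(\sigma(a))$ with result $b$.*

*Proof.* A path is an image of itself, and an image of a path restricts to an image of each of its factors. This gives (b) and the first part of (a).

For transitivity, it now suffices to consider an image $Q_1\cdots Q_n$ of $p_1\cdots p_n$ and an image of $Q_1\cdots Q_n$. Group the pieces of the latter as $R_1\cdots R_n$, where $R_i$ belongs to $Q_i$. Let $p_i$ and $p_j$ have the same atom, and compare $R_i$ with $R_j$ piece by piece from the left.

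While $Q_i$ and $Q_j$ agree, corresponding pieces are equal or clash. If $Q_i$ and $Q_j$ clash, the pieces at their first difference clash. At the first clashing pair of pieces, we conclude that $R_i$ and $R_j$ clash. If there is no such pair, then $Q_i=Q_j$, $p_i=p_j$ and $R_i=R_j$. So $R_1\cdots R_n$ is an image of $p_1\cdots p_n$.

For (c), take as pieces the traces of the successive conjuncts. Two branches of the same tree either clash, or are equal and have the same result. ∎

**Definition 5.3.** A set $L$ of paths is *admissible* if:

- $\epsilon\in L$;
- $P\preceq Q$ and $Q\in L$ imply $P\in L$;
- for each $P\in L$ and each atom $a$, there is a truth value $b$ with $P(a,b)\in L$.

We let $E(L)$ consist of the laws $[P]=[P]\wedge\mathrm F$ for all $P\notin L$.

**Proposition 5.4.** *If $L$ is admissible, then $E(L)$ is consistent, and $\mathbf{SAT}_{E(L)}(x)$ holds if and only if $x$ has a true branch in $L$.*

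*Proof.* Every trace in a model of $E(L)$ lies in $L$, as the identity substitution shows. By Proposition 2.4, it remains to show that each $P\in L$ is a trace in some model.

Take $L$ as the set of valuations. For $R\in L$ and an atom $a$, choose $b$ with $R(a,b)\in L$, making $R(a,b)$ a prefix of $P$ whenever that is possible. Put $a/R=b$ and $a\bullet R=R(a,b)$. Then $P$ is a trace from $\epsilon$.

Every trace in this algebra is a factor of a member of $L$. So if $\sigma([Q])$ is true at some valuation, then $Q\in L$ by Proposition 5.2c. The algebra therefore obeys $E(L)$. ∎

## 5.2 Conflicts

**Definition 5.5.** A *conflict* in a path is a pair of positions $i<j$ that carry the same atom with different truth values. A *chain* is a sequence of conflicts, each of which ends strictly before the next begins. We write $c(P)$ for the greatest length of a chain in $P$.

The paths with $c(P)=0$ are the memorizing paths of [9]. Clearly $c(PQ)\ge c(P)+c(Q)$, and appending one step raises $c$ by at most one.

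**Proposition 5.6.**

a. *If $P\preceq Q$, then $c(P)\le c(Q)$.*

b. *If $c(P)=k\ge1$ and every proper prefix of $P$ has a smaller value of $c$, then $c(PQ)=k+c(Q)$ for all $Q$.*

c. *The number $k=c(P)$ can be computed in polynomial time. Removing $k$ suitable steps cuts $P$ into $k+1$ factors without conflicts.*

*Proof.* For (a), the two pieces that belong to a conflict clash. This gives a conflict with one end in each piece, so chains give chains.

For (b), the $k$-th conflict of a chain in $PQ$ cannot end before the last step of $P$. All later conflicts of the chain therefore lie in $Q$.

For (c), repeatedly cut off the shortest prefix that has a conflict, and apply (b). The steps to remove are the last steps of these prefixes. ∎

## 5.3 Messages

We want to write a binary word on a path in such a way that no substitution turns it into a different word. Fix two atoms $a_0,a_1$, and abbreviate
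$$0=(a_0,\mathrm T),\quad \bar0=(a_0,\mathrm F),\quad 1=(a_1,\mathrm T),\quad\bar1=(a_1,\mathrm F).$$
For $u\in\{0,1\}^*$, put
$$M_u=\bar0\,0\,\bar1\,1\,\bar0\,0\;u\;0\,\bar0 .$$
Each conflict uses a false step, and the first three pairs of steps form a chain with the last pair. So $c(M_u)=4$.

**Definition 5.7.** The *messages* and the *repeated messages* of a path $P$ are
$$\begin{aligned}
D(P)&=\{u : P=R_1R_2 \text{ with } M_u\preceq R_1 \text{ and } c(R_2)\ge1\},\\
\mathrm{Rep}(P)&=\{u: P=RR'\text{ with } u\in D(R)\cap D(R')\}.
\end{aligned}$$

By Propositions 5.2 and 5.6, $P\preceq Q$ implies $D(P)\subseteq D(Q)$ and $\mathrm{Rep}(P)\subseteq \mathrm{Rep}(Q)$. Also $\mathrm{Rep}(P)\subseteq D(P)$. A path with a message has $c\ge5$, and a path with a repeated message has $c\ge10$.

Let $S=(a_2,\mathrm F)(a_2,\mathrm T)$ for a third atom $a_2$. Define
$$Z_u=M_u\,S\,M'_u\,S',$$
where the primed paths are copies over three further atoms. No two of these four *blocks* share an atom.

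**Lemma 5.8.** *For every $u$, we have $c(Z_u)=10$ and $D(Z_u)=\mathrm{Rep}(Z_u)=\{u\}$.*

*Proof.* Clearly $u\in\mathrm{Rep}(Z_u)$. As $Z_u$ has only ten false steps, $c(Z_u)=10$. It remains to show that $M_v\preceq Z_u$ implies $v=u$.

Let a factor $Q_1\cdots Q_r$ of $Z_u$ be an image of $M_v$. The clashing pairs $(Q_1,Q_2)$, $(Q_3,Q_4)$, $(Q_5,Q_6)$ and $(Q_{r-1},Q_r)$ give a chain of four conflicts, each with one end in each piece of its pair.

Both $Q_1$ and $Q_r$ clash with $Q_2$. They thus begin with the same atom, and hence in the same block. The left ends of all four conflicts lie in this block. So do the right ends, which carry the same atoms. The block must be $M_u$ or $M'_u$. Up to renaming it is $M_u$, and we number its positions from 1.

The four conflicts use the four false steps of $M_u$, in order. The first contains position 1 and ends before position 3, so it is $(1,2)$. The second contains position 3 and ends before position 5, so it is $(3,4)$. The third then begins at position 5. Hence $Q_i$ contains position $i$ for $i\le5$, which forces
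$$Q_1=\bar0,\quad Q_2=0,\quad Q_3=\bar1,\quad Q_4=1.$$

Any piece that belongs to a step $0$ clashes with $Q_1$, so it begins with $0$. It then cannot clash with $Q_2$, so it equals $Q_2$. The same argument applies to $\bar0$, $1$ and $\bar1$. The image is therefore $M_v$ itself, starting at position 1. Both $M_v$ and $M_u$ end at their fourth false step, so $v=u$. ∎

**Lemma 5.9.** *Given a path $P$ with $c(P)\le10$, one can decide in polynomial time whether $\mathrm{Rep}(P)$ is empty and whether $D(P)$ has exactly one element. In the latter case, this element can be found in polynomial time.*

*Proof.* Let $R$ be a factor of $P$. We construct a nondeterministic finite automaton for $\{u:M_u\preceq R\}$.

By Proposition 5.6c, removing at most 10 steps cuts $R$ into at most 11 factors without conflicts. Consider an image of some $M_u$ inside $R$. Each piece clashes with another, so no piece is empty. At most 10 pieces contain a removed step. Two pieces within one conflict-free factor cannot clash, so they are equal if they belong to the same letter. Each of the letters $0,\bar0,1,\bar1$ therefore has at most 21 different pieces.

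A *table* assigns to each of the four letters a set of at most 21 non-empty factors of $R$, subject to two conditions:

- different paths assigned to the same letter clash;
- every path assigned to $0$ clashes with every path assigned to $\bar 0$, and likewise for $1$ and $\bar1$.

There are polynomially many tables. We have $M_u\preceq R$ exactly when, for some table, a factor of $R$ arises from $M_u$ by replacing each occurrence of a letter by a path assigned to that letter.

For a fixed table, take states $0,\dots,|R|$, all initial and accepting. Let a letter lead from $i$ to $j$ if steps $i+1,\dots,j$ of $R$ form a path assigned to it. Absorb the fixed prefix and suffix of $M_u$ into the initial and accepting states, and take the union over all tables. This is the required automaton.

Automata for $D(P)$ and $\mathrm{Rep}(P)$ now arise from polynomially many unions and products of two automata. Emptiness is a reachability test. To test for a single element, find a shortest accepted word and check that no other word is accepted. ∎

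## 5.4 The Logic of a Set

Let $B\subseteq\{0,1\}^*$. We design the permitted paths so that $B$ matters only for paths that repeat a message.

**Definition 5.10.** The set $L_B$ consists of the paths $P$ with $c(P)\le10$ that satisfy at least one of the following:

- $\mathrm{Rep}(P)=\emptyset$;
- $D(P)=\{u\}$ for some $u\in B$.

**Lemma 5.11.** *The set $L_B$ is admissible.*

*Proof.* It contains $\epsilon$. Let $P\preceq Q$ with $Q\in L_B$. Then $c(P)\le 10$. If some $u$ lies in $\mathrm{Rep}(P)$, then $u\in\mathrm{Rep}(Q)$, so $D(Q)=\{u\}$ and $u\in B$. It follows that $D(P)=\{u\}$. Hence $P\in L_B$.

Next, let $P\in L_B$ and let $a$ be an atom. Let $b$ be the value at the last occurrence of $a$ in $P$, or $\mathrm T$ if there is none. A conflict of $P(a,b)$ that ends at the new step can be shortened so that it ends at that last occurrence instead. Appending $(a,b)$ therefore does not change $c$.

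It does not change $D$ or $\mathrm{Rep}$ either, since in both definitions the final factor is only required to contain a conflict. So $P(a,b)\in L_B$. ∎

Write $\mathbf{PropSat}$ for propositional satisfiability and $\oplus$ for the disjoint union of two problems.

**Theorem 5.12.** *For every $B\subseteq\{0,1\}^*$, the set of laws $E=E(L_B)$ is consistent, and $\mathbf{SAT}_E$ is polynomial-time Turing equivalent to $\mathbf{PropSat}\oplus B$.*

*Proof.* Proposition 5.4 applies by Lemma 5.11. Any path with $c(P)>10$ contributes a proper law to $E$, so $\mathbf{PropSat}$ reduces to $\mathbf{SAT}_E$ by Corollary 4.3. By Lemma 5.8, $Z_u\in L_B$ if and only if $u\in B$. Thus $u\mapsto[Z_u]$ reduces $B$ to $\mathbf{SAT}_E$.

For the converse, let $x$ be given. First ask whether $x$ has a true branch $P$ with $c(P)\le10$ and $\mathrm{Rep}(P)=\emptyset$. By Proposition 2.1 and Lemma 5.9, this question is in NP. If the answer is yes, then $x$ is satisfiable. From now on, assume that the answer is no.

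Let $U$ be the set of words $u$ for which $x$ has a true branch $P_u$ with
$$c(P_u)=10\qquad\text{and}\qquad D(P_u)=\mathrm{Rep}(P_u)=\{u\}.$$
Then $\mathbf{SAT}_E(x)$ holds if and only if $U$ meets $B$. We claim that $|U|\le|x|$.

Write $P_u=P'_uP''_u$, where $P'_u$ is the shortest prefix with $c(P'_u)=5$. By Proposition 5.6b, $c(P''_u)=5$. In particular, $P'_u$ leads to a subtree of $\mathrm{se}(x)$ that is not a leaf.

Suppose $|U|>|x|$. By Proposition 2.1, there are different $u,v\in U$ for which $P'_u$ and $P'_v$ lead to equal subtrees. Then
$$Q=P'_uP''_v$$
is a true branch of $x$, and $c(Q)=10$ by Proposition 5.6b. By our assumption, $Q$ has a repeated message $w$. So we can write $Q=R_1R_2R'$ with $M_w\preceq R_1$, $c(R_2)\ge1$ and $w\in D(R')$. We draw two conclusions.

- Since $c(R_1R_2)\ge5$, the path $R'$ is a suffix of $P''_v$. Hence $w\in D(P_v)$, and $w=v$.
- Since $c(R_2R')\ge6$, we have $c(R_1)\le4$, so $R_1$ is a prefix of $P'_u$. As $P''_u$ contains a conflict, $w\in D(P_u)$, and $w=u$.

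This contradiction proves the claim.

The words in $U$ have length at most $|x|$. By Lemma 5.9, it is an NP question whether $U$ contains a given word, or a word with a given prefix. As $|U|\le|x|$, a search through the prefixes lists $U$ with polynomially many queries to $\mathbf{PropSat}$. We then ask $B$ about each word on the list. ∎

**Corollary 5.13 (Main Theorem, part b).** *Every NP-hard set is polynomial-time Turing equivalent to $\mathbf{SAT}_E$ for some consistent, infinite set of laws $E$. As $E$ ranges over all consistent sets of laws, the polynomial-time Turing degrees of $\mathbf{SAT}_E$ are exactly the degree of P and the NP-hard degrees.*

*Proof.* If $B$ is NP-hard, then $\mathbf{PropSat}\oplus B$ is equivalent to $B$. Now combine Theorem 5.12 and Corollary 4.3. ∎

# 6. An Undecidable Law

The previous chapter used infinitely many laws. We now show that one law can already make satisfiability undecidable, by encoding a word problem.

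The obstacle is that a relation between particular generators, once written as a law, must hold for all formulas. We overcome this by placing a guard in front of each relation. In the intended model, the guard will be true only under substitutions that leave the generators unchanged.

## 6.1 Guarded Relations

By the theorem of Novikov and Boone [5, 7], there is a finitely presented group $G$ with an undecidable word problem. Present it as a monoid, with generators $g_1,\dots,g_n$, where $n\ge2$, and finitely many relations $r=1$. We regard the generators as atoms, and take two further atoms $f$ and $z$.

Let $N=n+2$ and $(d_1,\dots,d_N)=(f,g_1,\dots,g_n,g_1)$. Consecutive entries of this list are different. Put
$$W=(d_1,\mathrm F)(d_1,\mathrm T)\cdots(d_N,\mathrm F)(d_N,\mathrm T),\qquad h=[W].$$
The finite set $E_G$ consists of the laws
$$h\wedge \mathrm{do}(z)\wedge\mathrm{do}(r)=h\wedge\mathrm{do}(z)\quad\text{for each relation } r=1, \tag{1}$$
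$$h\wedge\neg f=h\wedge\neg f\wedge\mathrm F. \tag{2}$$

The intended model $V_G$ has as valuations the numbers $0,\dots,2N-1$, the elements of $G$, and two sinks $\bot_{\mathrm T}$ and $\bot_{\mathrm F}$. We identify the number $2N$ with the identity $1_G$. The atoms act as follows.

- At a number $i<2N$, the atom of step $i+1$ of $W$ has the value given by that step and leads to $i+1$. Every other atom is true and leads to $\bot_{\mathrm T}$.
- At $\gamma\in G$, the atom $g_i$ is true and leads to $\gamma g_i$. The atom $f$ is true exactly when $\gamma=1_G$, and leads to $\bot_b$, where $b$ is its value. Every other atom is true and leads to $\bot_{\mathrm T}$.
- At $\bot_b$, the atom $f$ has value $b$ and every other atom is true. No atom leaves $\bot_b$.

Every trace in $V_G$ has the form $W'R$. Here $W'$ is a possibly empty factor of $W$, followed along the numbered valuations. The path $R$ has no conflict, and no atom other than $f$ is false in it.

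**Lemma 6.1.** *If $\sigma(h)/H=\mathrm T$ in $V_G$, then $H=0$ and $\mathrm{se}(\sigma(d_i))=\mathrm{se}(d_i)$ for all $i$.*

*Proof.* By Proposition 5.2c, the trace $\sigma(h)\diamond H=W'R$ is an image $Q_1\cdots Q_{2N}$ of $W$. The clashing pairs $(Q_{2i-1},Q_{2i})$ give a chain of $N$ conflicts. As $R$ has no conflict, the last of these begins in $W'$. We number the positions of $W'$ as in $W$.

The first $N-1$ conflicts span disjoint intervals within the positions $1,\dots,2N-1$. Each interval has at least two positions, so each has at most three. Positions of $W$ at distance two carry different atoms. Adjacent positions carry the same atom only if they form a pair $(2i-1,2i)$. These conflicts are therefore
$$(1,2),\ (3,4),\ \dots,\ (2N-3,2N-2).$$
In particular, $W'$ begins at position 1, so $H=0$.

The last conflict cannot begin at position $2N$, because that step is $(g_1,\mathrm T)$ and $g_1$ is never false afterwards. So it begins at position $2N-1$. It follows that $Q_j$ contains position $j$ for all $j\le 2N-1$, and hence that $Q_1,\dots,Q_{2N-2}$ are single steps.

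For $i<N$, the tree $\mathrm{se}(\sigma(d_i))$ thus has the branch $(d_i,\mathrm F)$ with result $\mathrm F$ and the branch $(d_i,\mathrm T)$ with result $\mathrm T$. So it equals $\mathrm{se}(d_i)$. This also covers $d_N=d_2$. ∎

**Proposition 6.2.** *The algebra $V_G$ is a model of $E_G$.*

*Proof.* Fix $\sigma$ and $H$. If $\sigma(h)/H=\mathrm F$, then both sides of each law are false and end in $\sigma(h)\bullet H$.

Otherwise, by Lemma 6.1 and Proposition 2.4, the formulas $\sigma(f)$ and $\sigma(g_i)$ act as $f$ and $g_i$, and $\sigma(h)\bullet H=1_G$. From there, $\sigma(z)$ leads to an element of $G$ or to a sink. Both are fixed by $\mathrm{do}(r)$, which gives (1). Law (2) holds because $f$ is true at $1_G$. ∎

## 6.2 The Word Problem

**Theorem 6.3 (Main Theorem, part c).** *There is a single law $e$ such that $\mathbf{SAT}_{\{e\}}$ is undecidable.*

*Proof.* For a word $u$ in the generators, let
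$$x_u=h\wedge\mathrm{do}(u)\wedge\neg f.$$
If $u\ne1$ in $G$, then $x_u$ is true at the valuation $0$ of $V_G$.

Suppose that $u=1$ in $G$. Take any model of $E_G$ and a valuation $H$ with $h/H=\mathrm T$, and put $H'=h\bullet H$. Substituting $\mathrm{do}(u')$ for $z$ in (1) shows that
$$\mathrm{do}(u'ru'')\bullet H'=\mathrm{do}(u'u'')\bullet H'$$
for all words $u',u''$ and each relation $r=1$. The word $u$ can be turned into the empty word by inserting and deleting such words $r$, so $\mathrm{do}(u)\bullet H'=H'$. By (2), $f/H'=\mathrm T$. Hence $x_u$ is false at $H$. It is also false at every valuation where $h$ is false.

Thus $\mathbf{SAT}_{E_G}(x_u)$ holds if and only if $u\ne1$ in $G$, which is undecidable.

It remains to merge the laws, for which we use a device from [4, Section 3.2]. Given laws $x_1=y_1$ and $x_2=y_2$ and a fresh atom $p$, consider the law
$$(p\wedge x_1)\vee(\neg p\wedge x_2)=(p\wedge y_1)\vee(\neg p\wedge y_2).$$
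Substituting $\mathrm T$ and $\mathrm F$ for $p$ recovers the two given laws. Conversely, they imply this law, because $\equiv_V$ is a congruence. Repeating the step replaces $E_G$ by one law with the same models. ∎

# 7. Conclusion

We can now answer the questions of Chapter 1.

First, no proper law leaves free satisfiability unchanged. In 't Veld [9] found that passing from RPSCL to CSCL, or from MSCL to SSCL, has no effect on satisfiability. Corollary 3.4 shows that nothing of this kind happens when a law is added to FSCL. Even a law that speaks only of side-effects makes some freely satisfiable formula in one atom unsatisfiable.

Second, unless P = NP, no consistent set containing a proper law has tractable satisfiability. For dead code detection this means that an assumption about all conditions, expressed by laws, either tells the optimiser nothing or makes complete detection coNP-hard. RPSCL and CSCL escape because their axioms distinguish atoms from compound formulas.

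Third, for arbitrary sets of laws there is no further restriction: every NP-hard polynomial-time Turing degree occurs. In particular, there are uncountably many different notions of satisfiability.

For finite sets of laws our answer is less complete. The dichotomy applies to them, and Chapter 6 shows that their satisfiability can be undecidable. We have not determined exactly which NP-hard degrees they realise.
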